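\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{The Value of Knowing the Test Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression under covariate shift for an arbitrary model class of bounded functions. The data are $n$ noisy values at given sites, the error is measured in $L_2(Q)$, and the benchmark is the minimax risk $R(Q)$ of a learner who is told the test distribution $Q$. We determine how many unlabeled draws from $Q$ can replace this knowledge. To reach risk $\e$ whenever $R(Q)$ is below a fixed small multiple of $\e$, the worst case number of draws is of order $n/\e$ for convex classes. For general classes it is of order $(n\log n)/\e$, provided $1/\e$ is at most polynomial in $n$. No assumption is made on $Q$ or on the complexity of the class. We also determine the largest factor by which knowledge of $Q$ can reduce the risk on a convex class. It is $n^{2/3+o(1)}$, whereas for kernel classes it is $O(\sqrt n)$. The lower bounds hold for all procedures, including improper and transductive ones.
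\end{abstract}

\section{Introduction}\label{S:intro}

A predictor is often used on a population other than the one it was trained on. When the function to be learned is the same for both, this is called {\it covariate shift}. The best use of the training data then depends on the test population, which the learner usually sees only through unlabeled examples, if at all. The subject of this paper is the accuracy lost for that reason.

We work in the following setting. The unknown function $f$ belongs to a known {\it model class} $K$, which is any nonempty closed set of functions from a domain $\Omega$ to $[-1,1]$. We take $\Omega$ finite to keep measurability out of the discussion. None of our bounds depends on its size. The values of $f$ at given sites $x_1,\dots,x_n\in\Omega$ are observed with independent Gaussian errors of known variance $\sigma^2>0$. After rescaling, the data are
\begin{equation}\label{data}
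Y=\lambda(f)+Z,\qquad \lambda(f):=\sigma^{-1}(f(x_1),\dots,f(x_n)),\qquad Z\sim N(0,I_n).
\end{equation}
We call $(\Omega,K,x_1,\dots,x_n,\sigma)$ a {\it problem of size $n$}.

A {\it test distribution} is any probability measure $Q$ on $\Omega$, and $\|\cdot\|_Q$ denotes the $L_2(Q)$ seminorm. The best performance available to a learner who knows $Q$ is
\begin{equation}\label{oracle}
R(Q):=\inf_{T:\R^n\to\R^\Omega}\ \sup_{f\in K}\ \E\|T(Y)-f\|_Q^2 ,
\end{equation}
which we call the {\it oracle risk}. We assume no relation between $Q$ and the sites. The severity of the shift is already recorded in $R(Q)$.

\subsection{Dependence on the test distribution}

A {\it procedure with $m$ unlabeled points} knows the problem but not $Q$. It receives $Y$ and independent draws $U_1,\dots,U_m$ from $Q$, may use additional randomness, and returns an arbitrary function $\hat f$ on $\Omega$. Its risk is
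\[
\cE(f,Q):=\E\|\hat f-f\|_Q^2 .
\]
The case $m=0$ is allowed. Since $\hat f$ need not lie in $K$ or in its span, the procedure may run a separate estimator at each test point.

With exact data there would be little to discuss. Any member of $K$ which fits the data is then optimal up to a factor of two in every norm at once \cite{MR,BBDP}. With noise, bias must be balanced against variance, and the right balance depends on $Q$. This leads to the question we address:

\medskip\noindent
{\bf How much can a learner gain from knowing the test distribution, and how many unlabeled points are needed to recover that gain?}

\subsection{The main results}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\medskip\noindent
{\bf Convex classes.} There is a procedure with
\begin{equation}\label{i1}
\cE(f,Q)\le C\Big(R(Q)+\frac{n}{m+1}\Big)\qquad\hbox{for all $f\in K$ and all $Q$.}
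\end{equation}
Hence of order $n/R(Q)$ unlabeled points suffice to match the oracle up to a constant, and in the worst case this many are necessary. This number is governed by the size of the {\it labeled} sample, however rich $K$ may be on the support of $Q$.

\medskip\noindent
{\bf General classes.} Suppose that we want risk $\e$ whenever $R(Q)\le r$. The worst case number of unlabeled points required is of order
\begin{equation}\label{i2}
\frac{n\log n}{\e\,\log(\e/r)},
\end{equation}
provided $C\le\log(\e/r)\le\sqrt n$, $\e\le1/4$, and $1/\e$ is at most a fixed power of $n$. Both logarithms appear in the lower bound as well as in the upper bound.

\medskip\noindent
{\bf The largest gain.} For a convex class, least squares over a suitable dilation of $K$ uses no unlabeled data and satisfies
\begin{equation}\label{i3}
\cE(f,Q)\le 10\,n^{2/3}R(Q)\qquad\hbox{for all $f\in K$ and all $Q$.}
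\end{equation}
The exponent $2/3$ cannot be lowered, for any number $m$ of unlabeled points. In particular, there are convex problems with oracle risk $n^{-2/3+o(1)}$ on which every procedure without unlabeled data has risk bounded away from zero.

\subsection{Outline of the paper}

Three elementary tools are collected in \S\ref{S:prelim}. The procedures which use unlabeled data are constructed in \S\ref{S:unlabeled}, and \eqref{i3} is proved in \S\ref{S:none}. In \S\ref{S:rates} we prove the matching lower bounds on $m$. The sharpness of the exponent $2/3$ needs a different construction, given in \S\ref{S:example}. Kernel classes and random sites are discussed in \S\ref{S:variants}.

Let us now place these results in the literature. The results on regression under covariate shift that are closest to ours concern particular model classes. For linear regression over a Euclidean ball, Lei, Hu and Lee \cite{LHL} construct near minimax estimators from the test covariance. They show that it can be replaced by an empirical covariance when $Q$ is subgaussian and $m$ is large compared with the dimension. Minimax rates for kernel classes and ellipsoids are found in \cite{MPW,PWX}, with a regularization that depends on the shift. Wang \cite{W} selects the regularization from unlabeled test data by pseudo-labeling; see also \cite{WW}. For smooth parametric models and large $n$, maximum likelihood is optimal without reference to $Q$ \cite{GTFMJ}. Lipschitz and H\"older classes are treated in \cite{SZ,Za}. In the other direction, Bickel and Ritov \cite{BR} show that one estimator cannot be both minimax in a global norm and efficient for all bounded functionals. Tripuraneni and Mackey \cite{TM} show that ridge regression and the lasso can be improved by using the test point. Neither result limits the procedures considered here, which may adapt to each test point.

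The worst case value of unlabeled data was raised for binary classification in \cite{BLP}. It is studied in \cite{DSS,GPS} and, under a shift, in \cite{BU}. For regression under covariate shift, we know of no earlier bound on either the gain or the required number of unlabeled points that holds for all model classes, or for all convex ones. Techniques that we borrow are credited where they are used.

\section{Preliminary results}\label{S:prelim}

We write $|\cdot|$ for the Euclidean norm and $Pe:=\int e\,dP$. All estimators and selections are Borel. In \eqref{oracle} we may assume that $T$ takes values in $[-1,1]^\Omega$, by truncation. If $K$ is convex, we may assume that it takes values in $K$, by projection in $L_2(Q)$. We shall use that the total variation distance between $N(u,I_n)$ and $N(v,I_n)$ is at most $|u-v|/2$.

The first lemma is the two point bound which links minimax estimation to optimal recovery \cite{Do}. We use it in the way approximate interpolants are used in \cite[\S2.1]{BBDP}: any member of the class with nearly the right data may stand in for $f$. Such a substitute can be chosen without knowing $Q$.

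\begin{lemma}\label{L:two}
If $f,g\in K$ and $|\lambda(f)-\lambda(g)|\le1$, then $\|f-g\|_Q^2\le 8R(Q)$ for every $Q$. In particular,
\begin{equation}\label{kernel}
\|h\|_Q\le s\sqrt{8R(Q)}\qquad\hbox{if $s>0$, $h\in s(K-K)$ and $\lambda(h)=0$.}
\end{equation}
\end{lemma}
\begin{proof}
The densities $p_f,p_g$ of $Y$ satisfy $\int\min(p_f,p_g)\ge1/2$. Also, $\|T(y)-f\|_Q^2+\|T(y)-g\|_Q^2\ge\frac12\|f-g\|_Q^2$ for all $y$. So the risks of $T$ at $f$ and $g$ add up to at least $\frac14\|f-g\|_Q^2$.
\end{proof}

From now on $k:=m+1$, and $P$ is the empirical measure of $k$ independent draws from $Q$, independent of $Y$.

\begin{lemma}\label{L:max}
Let $e_1,\dots,e_N:\Omega\to[0,A]$ satisfy $Qe_j\le\rho$. Then, for every $s>0$,
\[
\E\max_j Pe_j\le \frac{e^s-1}{s}\,\rho+\frac{A\log N}{sk}.
\]
\end{lemma}
\begin{proof}
By convexity, $Q\exp(se_j/A)\le1+(e^s-1)\rho/A$. Jensen's inequality then gives
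\[
\exp\Big(\frac{sk}{A}\,\E\max_jPe_j\Big)\le\sum_j\E\exp\Big(\frac{sk}{A}Pe_j\Big)\le N\exp\big(k(e^s-1)\rho/A\big).\qedhere
\]
\end{proof}

The third tool is the leave-one-out argument, as used in \cite{HLW}. Suppose that an estimator $T_\mu$ has been assigned to each empirical measure $\mu$ of $k$ points. Let $\mu_x$ be the empirical measure of $U_1,\dots,U_m,x$, and put
\begin{equation}\label{loo}
\hat f(x):=T_{\mu_x}(Y)(x),\qquad x\in\Omega.
\end{equation}
The unlabeled points and a fresh test point are exchangeable. Therefore, for every fixed function $g$,
\begin{equation}\label{exch}
\E\|\hat f-g\|_Q^2=\E\|T_P(Y)-g\|_P^2 .
\end{equation}

\section{Near optimal learning through unlabeled data}\label{S:unlabeled}

It is tempting to let $T_\mu$ in \eqref{loo} be minimax for $K$ in $L_2(\mu)$. The resulting bound is $\E R(P)$, which can be far larger than $R(Q)$. Indeed, for every sample, $K$ may contain functions that vanish at the sites, are small in $L_2(Q)$, and are large on that sample. We therefore estimate a substitute for $f$ which depends on $\lambda(f)$ alone.

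\subsection{Convex model classes}

\begin{theorem}\label{T:convex}
For every problem of size $n$ with $K$ convex and every $m\ge0$, there is a procedure with $m$ unlabeled points which satisfies \eqref{i1}.
\end{theorem}

The substitute will be given by a right inverse of $\lambda$. We cannot in general take this inverse to be both linear and uniformly bounded. Instead we control its deviation from linearity, as is done for quasi-linear maps \cite{KP}, by means of only $C^n$ functions. Recall that for $\delta>0$, every compact convex symmetric set $B\subset\R^n$ has a subset $V$ with $\#V\le(1+2/\delta)^n$ and $B\subset V+\delta B$.

\begin{proof}
{\it Step 1: the procedure.} Let $\Delta:=K-K$ and $B:=\lambda(\Delta)$. Taking $\delta=1/6$, we can write each $w\in B$ as
\[
w=\lambda(g(w))+\tfrac16w^+,\qquad g(w)\in\Delta,\quad w^+\in B,
\]
where the map $g$ is odd and takes at most $2\cdot13^n+1\le27^n$ values. Define
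\[
F(w):=g(w)+6^{-1}g(w^+)+6^{-2}g(w^{++})+\cdots .
\]
Then $F$ is odd, and
\begin{equation}\label{F}
F(w)\in\tfrac65\Delta,\qquad \lambda(F(w))=w,\qquad F(w)=g(w)+\tfrac16F(w^+).
\end{equation}
Fix $f_0\in K$ and set $f^\flat:=f_0+F(\lambda(f-f_0))$ for $f\in K$. By \eqref{kernel},
\begin{equation}\label{flat}
\|f-f^\flat\|_Q^2\le CR(Q).
\end{equation}
Let $T_\mu$ minimize $\sup_{f\in K}\E\|T(Y)-f^\flat\|_\mu^2$ over $T$ to within $1/k$, and define $\hat f$ by \eqref{loo}. Nothing so far depends on $Q$.

\smallskip
{\it Step 2: deviation from linearity.} For $w,v\in B$, let
\[
D(w,v):=F(w)+F(v)-2F\big(\tfrac{w+v}2\big).
\]
Put $z:=(w+v)/2$, $u:=(w^++v^+)/2$ and $h:=g(w)+g(v)-2g(z)$. Since $F$ is odd,
\[
F(w^+)+F(v^+)-2F(z^+)=D(w^+,v^+)+2D(u,-z^+)+4F\big(\tfrac{u-z^+}{2}\big).
\]
Moreover, $(u-z^+)/2=-\frac32\lambda(h)$. Hence \eqref{F} gives
\begin{equation}\label{rec}
D(w,v)=\Big[h-\tfrac23F\big(\tfrac32\lambda(h)\big)\Big]+\tfrac16D(w^+,v^+)+\tfrac13D(u,-z^+).
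\end{equation}
The bracket is determined by $h$, so it ranges over a set $\cH_1$ of at most $27^{3n}$ functions. Each of them lies in $5\Delta$ and in the kernel of $\lambda$.

Now fix $Q$, let $\rho^2:=R(Q)+n/k$, and consider
\[
B':=\lambda\big(\{h\in\Delta:\ \|h\|_Q\le\rho\}\big)\subset B .
\]
Choose $V\subset B'$ with $\#V\le9^n$ and $B'\subset V+\frac14B'$, and let $\cH_2:=F(V)$. By \eqref{kernel}, the members of $\cH_1$ have $\|\cdot\|_Q\le5\sqrt8\rho$, and those of $\cH_2$ have $\|\cdot\|_Q\le\rho+\frac{11}5\sqrt8\rho$. All are bounded by $10$. Lemma \ref{L:max}, applied to their squares with $s=1$, gives
\begin{equation}\label{b}
\E b^2\le C\rho^2,\qquad\hbox{where}\quad b:=\max_{h\in\cH_1\cup\cH_2}\|h\|_P .
\end{equation}
By \eqref{rec}, the finite number $a:=\sup_{w,v\in B}\|D(w,v)\|_P$ satisfies $a\le b+a/2$. Thus $a\le2b$.

\smallskip
{\it Step 3: comparison of $P$ with $Q$.} Iterating the identity $F(w/2)=\frac12F(w)-\frac12D(w,0)$, we obtain
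\begin{equation}\label{scale}
\|F(2^{-j}w)-2^{-j}F(w)\|_P\le a,\qquad w\in B,\quad j\ge0 .
\end{equation}
Let $\beta:=\sup_{w\in B'}\|F(w)\|_P$. Any $w\in B'$ equals $v+w'/4$ with $v\in V$ and $w'\in B'$, and then
\[
F(w)=F(v)+D(w,-v)+2F(w'/8).
\]
With \eqref{scale}, this gives $\beta\le b+3a+\beta/4$, so that $\beta\le10b$.

Given $f,f'\in K$, let $j\ge0$ be the least integer with $\|f-f'\|_Q\le2^j\rho$, and let $z:=\lambda(f-f')/2$. Then $2^{-j}z\in B'$, so \eqref{scale} yields $\|F(z)\|_P\le2^j(\beta+a)$. Since
\[
f^\flat-(f')^\flat=D\big(\lambda(f-f_0),-\lambda(f'-f_0)\big)+2F(z),
\]
we arrive at
\begin{equation}\label{compare}
\|f^\flat-(f')^\flat\|_P^2\le Cb^2\big(1+\rho^{-2}\|f-f'\|_Q^2\big),\qquad f,f'\in K.
\end{equation}

\smallskip
{\it Step 4: the risk.} Since $\rho^2>R(Q)$, there is a $K$-valued estimator $T$ whose maximal risk in $L_2(Q)$ is at most $\rho^2$. For fixed $P$, \eqref{compare} shows that $T(Y)^\flat$ estimates $f^\flat$ in $L_2(P)$ with risk at most $Cb^2$, for all $f\in K$. So $T_P$ has risk at most $Cb^2+1/k$. By \eqref{exch} and \eqref{b}, we have $\E\|\hat f-f^\flat\|_Q^2\le C\rho^2$. Together with \eqref{flat}, this proves the theorem.
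\end{proof}

\subsection{General model classes}

Without convexity we obtain the substitute by quantizing $\lambda(f)$. This costs a logarithm, which \S\ref{S:rates} shows to be unavoidable.

\begin{theorem}\label{T:general}
For every problem of size $n$ and every $m\ge0$, there is a procedure with $m$ unlabeled points such that, with $k=m+1$,
\begin{equation}\label{general}
\cE(f,Q)\le C\min_{1\le s\le n}\Big[e^sR(Q)+\frac{n\log(2nk)}{sk}\Big]\qquad\hbox{for all $f\in K$ and all $Q$.}
\end{equation}
\end{theorem}
\begin{proof}
Partition $\R^n$ into a grid of cubes of side $1/(k\sqrt n)$. For each cube which meets $\lambda(K)$, choose a representative $g\in K$ with $\lambda(g)$ in that cube. Let $M:=2n^2k^2$. Group the cubes into blocks of $M\times\dots\times M$ cubes, using a shift drawn uniformly from $\{0,\dots,M-1\}^n$.

Let $G_B$ be the set of representatives in the block $B$, so that $\#G_B\le M^n$. Let $T_{B,\mu}$ be an estimator with values in $[-1,1]^\Omega$ which minimizes
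\[
\max_{g\in G_B}\E\|T(\lambda(g)+Z)-g\|_\mu^2
\]
to within $1/k$. If $G_B$ is empty, we take $T_{B,\mu}=0$. The procedure finds the block $B$ containing $Y$ and applies \eqref{loo} to the family $(T_{B,\mu})_\mu$.

Fix $f$ and $Q$. Let $g$ be the representative of the cube containing $\lambda(f)$, and let $B_0$ be the block containing that cube. Lemma \ref{L:two} gives $\|f-g\|_Q^2\le8R(Q)$, so it remains to bound $\E\|\hat f-g\|_Q^2$. The loss is at most $4$, which allows two modifications.

First, in coordinate $i$ at most $k\sqrt n|Z_i|+1$ grid hyperplanes separate $Y$ from $\lambda(f)$. Each is a block boundary with probability $1/M$. Hence $B\ne B_0$ has probability at most $n(k\sqrt n+1)/M\le1/k$, and replacing $B$ by $B_0$ changes the expected loss by at most $4/k$. Second, $|\lambda(f)-\lambda(g)|\le1/k$, so replacing $Y$ by $\lambda(g)+Z$ changes it by at most $2/k$.

Let $\rho>R(Q)$, and let $T$ be a $[-1,1]^\Omega$-valued estimator whose maximal risk in $L_2(Q)$ is at most $\rho$. The functions
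\[
e_h(x):=\E\big(T(\lambda(h)+Z)(x)-h(x)\big)^2,\qquad h\in G_{B_0},
\]
take values in $[0,4]$ and satisfy $Qe_h\le\rho$. We condition on the shift and use \eqref{exch}, the definition of $T_{B_0,P}$, and Lemma \ref{L:max}. This gives
\[
\E\|\hat f-g\|_Q^2\le\E\max_{h\in G_{B_0}}Pe_h+\frac7k\le e^s\rho+\frac{4n\log M}{sk}+\frac7k,\qquad s\ge1 .
\]
Letting $\rho$ decrease to $R(Q)$, we obtain \eqref{general}.
\end{proof}

\section{The special case of no unlabeled data}\label{S:none}

The bound \eqref{i1} is empty when $m<n$. For convex classes, one can instead reduce the bias in all directions at once by fitting over a class larger than $K$.

\begin{theorem}\label{T:none}
Let $K$ be convex and $t:=n^{1/3}$. There is an $f_0\in K$ such that the least squares estimator
\[
\hat f\in\mathop{\rm argmin}\big\{|Y-\lambda(g)|:\ g\in f_0+t(K-f_0)\big\}
\]
satisfies \eqref{i3}.
\end{theorem}
\begin{proof}
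Let $\Pi$ be the Euclidean projection onto $t\lambda(K)$, and let
\[
G(y):=\tfrac12\E\dist(y+Z,t\lambda(K))^2 .
\]
This function is convex and coercive. Its gradient $\nabla G(y)=y-\E\Pi(y+Z)$ is $1$-Lipschitz. A minimizer $y_0$ satisfies $y_0=\E\Pi(y_0+Z)\in t\lambda(K)$, and we choose $f_0\in K$ with $y_0=t\lambda(f_0)$.

Fix $f\in K$, and put $f_t:=f_0+(f-f_0)/t\in K$ and $y_1:=t\lambda(f_t)$. Write $\hat f=f_0+t(H-f_0)$, where $H\in K$ is a function of $Z$. Then $t\lambda(H)=\Pi(y_1+Z)$ and $\hat f-f=t(H-f_t)$. With $\bar h:=\E H\in K$, we have
\begin{equation}\label{bv}
\cE(f,Q)=t^2\big(\|\bar h-f_t\|_Q^2+\E\|H-\bar h\|_Q^2\big).
\end{equation}

We start with the bias. Since $y_1=(1-t^{-1})y_0+t^{-1}(t\lambda(f))$, the smoothness and convexity of $G$ give
\[
|\nabla G(y_1)|^2\le2\big(G(y_1)-G(y_0)\big)\le\frac2t\,G(t\lambda(f))\le\frac nt=t^2 .
\]
But $\nabla G(y_1)=t\lambda(f_t-\bar h)$. So Lemma \ref{L:two} applies and gives $\|\bar h-f_t\|_Q^2\le8R(Q)$.

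For the variance, we use the law of $H$ as a prior on $K$. Let $Y':=\lambda(H)+Z'$, where $Z'$ is an independent copy of $Z$. Fix $x\in\Omega$, and put $\varphi(Y'):=\E[H(x)|Y']$ and $\psi(v):=\E\varphi(v+Z')$. Since $\nabla\psi(v)=\E[\varphi(v+Z')Z']$, Bessel's inequality gives $|\nabla\psi(v)|^2\le\Var\varphi(v+Z')$. The vector $\lambda(H)$ is a $1$-Lipschitz function of $Z$, so the Gaussian Poincar\'e inequality yields
\[
\Var\psi(\lambda(H))\le\E\Var(\varphi(Y')\,|\,Z)=\Var\varphi(Y')-\Var\psi(\lambda(H)).
\]
Thus $\Var\psi(\lambda(H))\le\frac12\Var\varphi(Y')$. It follows that
\[
\Var\varphi(Y')=\Cov\big(H(x),\psi(\lambda(H))\big)\le\big(\tfrac12\Var H(x)\,\Var\varphi(Y')\big)^{1/2}.
\]
Hence $\Var\varphi(Y')\le\frac12\Var H(x)$, which means that $\Var H(x)\le2\E(H(x)-\varphi(Y'))^2$. We integrate with respect to $Q$. A Bayes risk never exceeds the minimax risk, so $\E\|H-\bar h\|_Q^2\le2R(Q)$. Inserting both bounds in \eqref{bv} completes the proof.
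\end{proof}

\begin{remark}
The bound on a correlation by a Poincar\'e constant used here is found in \cite{KO}. That the variance of least squares is controlled by the minimax risk was shown in \cite{KPR} for errors measured on the design.
\end{remark}

\section{Sampling rates}\label{S:rates}

For $0<r<\e$, let $m(n,r,\e)$ be the least $m$ with the following property: every problem of size $n$ admits a procedure with $m$ unlabeled points such that
\[
\cE(f,Q)\le\e\qquad\hbox{for all $f\in K$ and all $Q$ with $R(Q)\le r$.}
\]
Define $m_{\rm conv}(n,r,\e)$ in the same way, with $K$ restricted to convex classes.

\begin{theorem}\label{T:rates}
Let $0<\e\le1/4$ and $L:=\log(\e/r)$.

\smallskip\noindent
{\rm(i)} If $C\le L\le\sqrt n$, then
\[
c\,\frac{n\log n}{\e L}\le m(n,r,\e)\le C\,\frac{n\log(n/\e)}{\e L}.
\]
{\rm(ii)} If $C\le e^L\le c\sqrt n$, then
\[
\frac{c}{Le^{L}}\,\frac n\e\le m_{\rm conv}(n,r,\e)\le C\,\frac n\e .
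\]
\end{theorem}

Both lower bounds use one construction. Its test distributions hide one relevant coordinate among many sparse ones, in the manner of \cite{DSS,GPS}. Let $W\subset[-1,1]^n$ have $N\ge2$ elements. Take $\sigma=1$, and let $\Omega$ be the disjoint union of $\{x_1,\dots,x_n\}$ and $\{-1,0,1\}^W$. For $w\in W$, define
\[
f_w(x_i):=w_i,\qquad f_w(x):=x_w\quad\hbox{for } x\in\{-1,0,1\}^W.
\]
Let $0<p<1$ and $0<\alpha\le1$. Let $\nu_w$ be the law on $\{-1,0,1\}^W$ with independent symmetric coordinates, where $x_w$ is always nonzero and every other coordinate is nonzero with probability $p$. We put $Q_w:=(1-\alpha)\delta_0+\alpha\nu_w$.

\begin{lemma}\label{L:hide}
Suppose that
\begin{equation}\label{fano}
\tfrac12\max_{w\in W}|w|^2+(\alpha m+1)\log(1/p)+\log2\le\tfrac12\log N .
\end{equation}
Then every procedure with $m$ unlabeled points has $\max_w\cE(f_w,Q_w)\ge\alpha/2$.
\end{lemma}
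\begin{proof}
Draw $w$ uniformly from $W$. Given $w$, draw $Y\sim N(w,I_n)$, $U_1,\dots,U_m\sim Q_w$ and $X\sim\nu_w$ independently. The average risk is at least $\alpha\E(\hat f(X)-X_w)^2$.

Let $\nu_*$ be the product law in which all coordinates are symmetric and nonzero with probability $p$. Then $d\nu_w/d\nu_*=p^{-1}\mathbf 1\{x_w\ne0\}$, so the Kullback--Leibler divergence of $\nu_w$ from $\nu_*$ is $\log(1/p)$. By convexity, that of $Q_w$ from $(1-\alpha)\delta_0+\alpha\nu_*$ is at most $\alpha\log(1/p)$. The first two terms in \eqref{fano} therefore bound the mutual information between $w$ and $(Y,U_1,\dots,U_m,X)$. By Fano's inequality, the posterior law $\pi$ of $w$ satisfies $\E\max_v\pi(v)\le1/2$.

The posterior depends on $X$ only through its support. Given that support, the signs of $X$ are uniform and independent of each other and of the remaining variables. Hence the best predictor $\sum_v\pi(v)X_v$ of $X_w$ has second moment at most $\E\sum_v\pi(v)^2\le1/2$. Since $X_w^2=1$, its mean squared error is at least $1/2$.
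\end{proof}

A learner who knows $Q_w$ does not have to decode $f$ from $Y$. It only has to find out how much weight $f$ puts on the one function $f_w$. This is the task of identification over a noisy channel \cite{AD}. The packing used in part (i) below is the one known from deterministic identification over Gaussian channels \cite{SPBD}.

\begin{proof}[Proof of Theorem \ref{T:rates}]
The upper bound in (i) follows from Theorem \ref{T:general} with $s=L/2$, and the one in (ii) from Theorem \ref{T:convex}. For the lower bounds we take $\alpha:=4\e$, so that Lemma \ref{L:hide} gives risk larger than $\e$. In both parts, the hypothesis allows us to assume that $n$ is large.

\smallskip
(i) Let $\rho:=n^{2/5}$, let $W$ be a maximal $\rho$-separated subset of $[-1,1]^n$, and let $K:=\{f_w:w\in W\}$. A comparison of volumes gives $N\ge(\sqrt n/(3\rho))^n$, so $\log N\ge\frac1{20}n\log n$. Let $p:=e^{-L}/8$.

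To bound $R(Q_w)$, predict $x_w$ if $|Y-w|^2\le n+\rho^2/2$, and predict $0$ otherwise. Except with probability $2\exp(-\rho^4/(128n))$, we have $\big||Z|^2-n\big|<\rho^2/4$. In that case the test accepts when $f=f_w$. When $f=f_v$ with $v\ne w$, it rejects unless in addition $\langle v-w,Z\rangle\le-|v-w|^2/8$, which has probability at most $\exp(-\rho^2/128)$. So the test errs with probability at most $3\exp(-n^{3/5}/128)$, and this is at most $p$ because $L\le\sqrt n$. The risk at $f_w$ is then at most $\alpha p$, and the risk at $f_v$ is at most $2\alpha p$. Thus $R(Q_w)\le2\alpha p=r$. Since $|w|^2\le n$, condition \eqref{fano} holds for all $m\le cn\log n/(\e L)$.

\smallskip
(ii) Let $p:=e^{-L}/12$. We may assume that $p\ge10/\sqrt n$. Draw $N:=\lfloor e^{pn/4}\rfloor$ vectors with independent uniform entries $\pm(np)^{-1/2}$. Each has $|w|^2=1/p$. By Hoeffding's inequality, a given pair violates
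\[
p\,|\langle v,w\rangle|\le\sqrt p
\]
with probability at most $2e^{-pn/2}$. So there is a choice of $W$ in which no pair of distinct vectors violates it. Let $K$ be the convex hull of the $f_w$.

To bound $R(Q_w)$, predict $\hat\theta x_w$ with $\hat\theta:=p\langle Y,w\rangle$. If $f=\sum_v\theta_vf_v$ is a convex combination, then $|\E\hat\theta-\theta_w|\le\sqrt p$ and $\Var\hat\theta=p$. The coordinates are orthogonal in $L_2(\nu_w)$, so the risk is
\[
\alpha\Big(\E(\hat\theta-\theta_w)^2+p\sum_{v\ne w}\theta_v^2\Big)\le3\alpha p=r .
\]
Finally, $1/p\le pn/100$, so \eqref{fano} holds whenever $\alpha m\log(1/p)\le pn/10$. This gives the lower bound in (ii).
\end{proof}

\section{An example with exponent $2/3$}\label{S:example}

The convex example above separates the two risks by a factor of order at most $\sqrt n$. We now show that the factor in Theorem \ref{T:none} is nevertheless of the right polynomial order.

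\begin{theorem}\label{T:example}
Let $n$ be sufficiently large, $m\ge0$ and $\alpha:=1/(m+1)$. There is a problem of size $n$ with $K$ convex and $\sigma=1$, and a family of test distributions satisfying
\begin{equation}\label{small}
R(Q)\le\alpha\,n^{-2/3}\exp\big(4\sqrt{\log n\,\log\log n}\big),
\end{equation}
such that every procedure with $m$ unlabeled points has $\cE(f,Q)\ge\alpha/12$ for some $f\in K$ and some $Q$ in the family.
\end{theorem}

We need two families of sets with conflicting properties. Every set of one family must be almost disjoint from every set of the other. Yet noisy observations of a random set must not reveal its family. We obtain them by iterating a polynomial secret sharing scheme \cite{Sh} along a tree. The recursion resembles the alternating $\ell_1$ and $\ell_\infty$ sums of \cite{FLM}, and the analysis uses the second moment method for mixtures \cite{IS}.

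\subsection{Two families of sets}

Let $\ell:=\sqrt{\log n\log\log n}$, let $q$ be a prime in $[e^\ell,2e^\ell]$, and put
\[
d:=\Big\lfloor\frac{\log n}{3\log q}\Big\rfloor,\qquad J:=\lceil2\log_2(2n)\rceil,\qquad a:=\frac1{8\sqrt q}.
\]
For large $n$, we have
\begin{equation}\label{par}
2\le J<q,\qquad 1\le d\le q,\qquad J^{2d}\le q,\qquad q^{3d}\le n,\qquad q^{-2d}\le q^2n^{-2/3}.
\end{equation}

Consider a forest of $q^d$ trees of depth $d$, in which the children of each internal node are labeled by $\F_q^2$. Its set of leaves $I$ has $q^{3d}$ elements. For $b\in\{0,1\}$, a {\it random set of type $b$} is generated as follows. Each internal node independently receives a polynomial
\[
\gamma(z)=bz^J+c_{J-1}z^{J-1}+\dots+c_0,
\]
where the $c_j$ are independent and uniform in $\F_q$. We select all roots. At each selected internal node, we select the $q$ children $(z,\gamma(z))$, $z\in\F_q$. The set $S\subset I$ of selected leaves has $q^{2d}$ elements. We say that any possible outcome $S$ has type $b$, and we put $\tau_S:=(-1)^b$.

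Polynomials of different types agree in at most $J$ points. So a node selected for both of two sets of different types has at most $J$ children selected for both. Therefore,
\begin{equation}\label{cross}
q^{-2d}\,\#(S\cap S')\le(J/q)^d\qquad\hbox{whenever $S$ and $S'$ have different types.}
\end{equation}
In particular, the type of a set is well defined.

Let $\nu_S$ be the product law on $\{-1,1\}^I$ whose mean is $a\mathbf 1_S$.

\begin{lemma}\label{L:types}
Let $S$ be a random set of type $b$. Given $S$, let $Y\sim N(a\mathbf 1_S,{\rm Id})$ and $X\sim\nu_S$ be independent. The laws of $(Y,X)$ for $b=0$ and $b=1$ are at total variation distance at most $1/2$.
\end{lemma}
\begin{proof}
For fixed $b$, the trees are independent, and there are at most $n$ of them. Since $n2^{-J/2}\le1/2$, it is enough to prove the bound $2^{-J/2}$ for a single tree. In the rest of the proof, all sets consist of leaves of that tree.

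Take as reference the law under which the $Y_i$ are standard normal and the $X_i$ are uniform signs, all independent. Under this law the variables
\[
\phi_i:=e^{aY_i-a^2/2}(1+aX_i)-1
\]
are independent, with mean zero and variance $\kappa:=e^{a^2}(1+a^2)-1\le4a^2=1/(16q)$. The density of $(Y,X)$ for type $b$ is
\[
\Lambda_b=\E_S\prod_{i\in S}(1+\phi_i)=\sum_Ap_b(A)\prod_{i\in A}\phi_i,\qquad p_b(A):={\rm Prob}(A\subset S).
\]
If $\#A\le J$, the event $A\subset S$ imposes at most $J$ conditions of the form $\gamma(z)=y$ at each node. The values of $\gamma$ at any $J$ distinct points are independent and uniform, for either value of $b$. Hence $p_0(A)=p_1(A)$. By orthogonality, with $u_0:=1/(8q)\ge2\kappa$,
\begin{equation}\label{chi}
\|\Lambda_0-\Lambda_1\|_2^2=\sum_{\#A>J}\kappa^{\#A}\big(p_0(A)-p_1(A)\big)^2\le2^{-J}\sum_{b=0}^1\sum_Au_0^{\#A}p_b(A)^2 .
\end{equation}
The inner sum equals $\E(1+u_0)^{\#(S\cap S')}$, where $S,S'$ are independent and both of type $b$.

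The nodes selected for both $S$ and $S'$ form a Galton--Watson tree. Its offspring number $\xi$ is the number of zeros of a uniformly random polynomial of degree less than $J$. Thus $\xi\le q$, $\E\xi=1$ and $\E\xi(\xi-1)\le1$. For $0\le u\le1/q$, Taylor's formula gives
\[
\E(1+u)^\xi\le1+u+\tfrac12u^2(1+u)^q\le1+u+2u^2 .
\]
Define $u_{j+1}:=\E(1+u_j)^\xi-1$, so that $\E(1+u_0)^{\#(S\cap S')}=1+u_d$. As long as $u_j\le2u_0$, we have $u_{j+1}\le u_j+8u_0^2=u_j+u_0/q$. Since $d\le q$, it follows that $u_d\le2u_0\le1$. So \eqref{chi} is at most $4\cdot2^{-J}$, and the total variation distance is at most $\frac12\|\Lambda_0-\Lambda_1\|_2\le2^{-J/2}$.
\end{proof}

\subsection{The model class}

\begin{proof}[Proof of Theorem \ref{T:example}]
Let $\Omega$ be the disjoint union of $I$, $\{-1,1\}^I$ and a point $*$. The sites are the elements of $I$ together with $n-\#I$ copies of $*$. Let $\clip$ denote truncation to $[-1,1]$. For each set $S$ of either type, define $f_S(*):=0$, $f_S(i):=a\mathbf 1_S(i)$ for $i\in I$, and
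\[
f_S(x):=\tau_S\clip\Big(\frac1{aq^{2d}}\sum_{i\in S}x_i\Big),\qquad x\in\{-1,1\}^I .
\]
Let $K$ be the convex hull of the $f_S$, and let $Q_S:=(1-\alpha)\delta_*+\alpha\nu_S$. Put $\eta:=1/(aq^d)$. Under $\nu_{S'}$, the argument of $\clip$ has mean $q^{-2d}\#(S\cap S')\in[0,1]$ and variance at most $\eta^2$. Hence
\begin{equation}\label{conc}
\big\|f_S-\tau_Sq^{-2d}\#(S\cap S')\big\|_{\nu_{S'}}\le\eta .
\end{equation}

We first bound the oracle risk. Knowing $Q_{S'}$, predict $0$ at $*$ and the constant
\[
\frac{\tau_{S'}}{aq^{2d}}\sum_{i\in S'}Y_i
\]
elsewhere. This constant has variance $\eta^2$, and for $f=f_S$ its mean is $\tau_{S'}q^{-2d}\#(S\cap S')$. If $S$ and $S'$ have the same type, this mean is the number appearing in \eqref{conc}. If not, it differs from that number by at most $2(J/q)^d$, because of \eqref{cross}. So the bias has norm at most $\eta+2(J/q)^d$ in $L_2(\nu_{S'})$. The bias is linear in $f$, so this bound holds on all of $K$. By \eqref{par},
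\[
R(Q_{S'})\le\alpha\big(3\eta^2+8(J/q)^{2d}\big)\le200\,\alpha\, q^{1-2d}\le200\,\alpha\,q^3n^{-2/3},
\]
which gives \eqref{small} for large $n$.

Now take any procedure. Draw $b$ uniformly, draw a random set $S$ of type $b$, and let $f=f_S$ and $Q=Q_S$. The event that all unlabeled points equal $*$ has probability $(1-\alpha)^m\ge1/3$ and is independent of $(S,Y)$. Condition on it, and let $X\sim\nu_S$. Then $\hat f(X)$ is a function of $(Y,X)$ and of randomness independent of $S$. The observations at $*$ are pure noise. Since $(u-1)^2+(u+1)^2\ge2$ for all real $u$, Lemma \ref{L:types} gives
\[
\E(\hat f(X)-\tau_S)^2\ge\tfrac12 .
\]
On the other hand, \eqref{conc} with $S'=S$ gives $\E(f_S(X)-\tau_S)^2\le\eta^2\le1/25$ for large $n$. By the triangle inequality, $\E(\hat f(X)-f_S(X))^2\ge1/4$. The average of $\cE(f_S,Q_S)$ is therefore at least $\alpha/12$.
\end{proof}

\section{Variants}\label{S:variants}

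We record two observations which delimit the results above.

\begin{remark}[Kernel classes]\rm
If $K$ is the unit ball of a reproducing kernel Hilbert space, the factor in \eqref{i3} can be reduced to $12\sqrt n$. To see this, use the singular value decomposition to write $K=\{\sum c_je_j:\sum c_j^2\le1\}$, where the vectors $\lambda(e_j)$ are orthogonal with lengths $a_j$. Let $t:=n^{1/4}$ and
\[
\hat f:=\sum_{a_j>t}a_j^{-2}\langle Y,\lambda(e_j)\rangle e_j.
\]
The bias $h$ lies in $K$ and has $|\lambda(h)|\le t$. Lemma \ref{L:two}, applied to $h/t$ and $0$, gives $\|h\|_Q^2\le8t^2R(Q)$. The variance is $V=\sum_{a_j>t}a_j^{-2}\|e_j\|_Q^2$. Consider the prior with independent $c_j=\pm1/(ta_j)$ for $a_j>t$ and $c_j=0$ otherwise. It is supported on $K$, since $\sum c_j^2\le n/t^4=1$. The signs remain independent given $Y$. Each is observed with amplitude $1/t\le1$ in unit noise, so its expected posterior variance is at least $1/4$. Hence $R(Q)\ge V/(4t^2)$, and the claim follows.
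\end{remark}

\begin{remark}[Random sites]\rm
When the sites are random, our theorems apply conditionally on them. The conditioning matters: if the oracle risk is averaged over the sites before the supremum over $f$ is taken, then no bound on $m$ is possible, even for convex classes. In the construction of \S\ref{S:rates}, let $W$ be an arbitrary index set, let $K$ be the convex hull of the $f_w$, and draw the sites independently and uniformly from $\{-1,1\}^W$. For $f=\sum_v\theta_vf_v$, the average $n^{-1}\sum_iY_i(x_i)_w$ is unbiased for $\theta_w$ and has variance at most $2/n$. With $\alpha=1$ and $p=1/n$, the oracle risk at $Q_w$ is thus at most $3/n$. The labeled sample has divergence $n/2$ from pure noise. So for any $m$, the proof of Lemma \ref{L:hide} gives risk at least $1/2$ once $\#W$ is large enough.
\end{remark}

\section{Concluding remarks}\label{S:conclude}

For given data sites, unlabeled points can always replace knowledge of the test distribution. The number required in the worst case is determined by the size of the labeled sample and the desired accuracy. Convexity saves exactly a logarithm in this number. It also limits the gain from knowing $Q$ to a polynomial factor, whose exponent is $2/3$. Without convexity, Theorem \ref{T:rates}(i) shows that the gain can be as large as $e^{\sqrt n}$.

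Some questions remain. The bounds in Theorems \ref{T:none} and \ref{T:example} differ by a factor $\exp(O(\sqrt{\log n\log\log n}))$. Theorem \ref{T:rates}(ii) is sharp for a fixed ratio $\e/r$, but we have not determined how $m_{\rm conv}$ decreases as this ratio grows to $10n^{2/3}$, where it becomes zero. Finally, the procedures of \S\ref{S:unlabeled} use exponentially large nets, and we do not know for which model classes they have efficient counterparts.

\end{document}
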